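# The Cost of Interactions in Satisficing Project Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the satisficing model of Hall, Long, Qi and Sim, interactions between projects are described by a list of $m$ bundles that contains the union of any two overlapping members. We ask what these interactions cost. For a single target, they cost little. The convex hull of the unconstrained portfolios has an explicit extended formulation with as many inequalities as the model's own linearization. If there is a fixed number of constraints, with small integer coefficients, and separate bundles in a portfolio share no risk factor, then each subproblem of the model's binary search is solvable in polynomial time. If a fixed number of shared factors with nonnegative coefficients is added, then the satisficing measure can be approximated within $1+\varepsilon$ without lowering the target. Across targets, interactions cost more. Consider unconstrained selection with independent normal bundle returns, where the bundles are the connected sets of an interaction graph. For every such graph, the worst-case number $F$ of portfolios needed to serve all targets satisfies $\log F=\Theta(\log m+\log^2 w)$, where $w$ is the size of the largest bundle.

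*Key words and phrases:* project selection; satisficing; interactions; extended formulation; parametric optimization.

## 1 Introduction

The return from a project often depends on which other projects are selected. Two products may compete for customers, and improvements to adjacent sections of a road may be worth more together than apart (Fox et al. 1984). Such interactions are usually a source of intractability. Even without uncertainty or constraints, arbitrary pairwise interactions encode the maximum cut problem.

Hall et al. (2009, 2015) select projects by maximizing the entropic satisficing measure of Brown and Sim (2009). We follow the 2009 version. It shows that, with neither interactions nor correlation, each subproblem is as easy as its deterministic counterpart, and that correlation alone makes the problem *NP*-hard. The effect of interactions alone is not examined, and they are handled by integer programming. However, that paper defines interactions in a distinctive way. Returns are assigned to bundles of projects, and the union of two overlapping bundles must again be a bundle. We ask what interactions of this kind cost, both when solving the model for one target and when the target is varied.

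Such families are called building sets in combinatorics (Postnikov 2009). In game theory they appear as union stable systems (Algaba et al. 2000), which generalize the graph model of Myerson (1977). Voice et al. (2012) use dynamic programming over connected coalitions to solve a partitioning problem.

For fixed risk aversion and independent returns, our problem is one of binary polynomial optimization. This is tractable under bounded treewidth (Crama et al. 1990) and under $\beta$-acyclicity (Del Pia and Di Gregorio 2020, Del Pia and Khajavirad 2022). The closest result that we know is due to Boros (2026), who establishes tractability when the monomials have polynomially many unions. We need only polynomially many *connected* unions. For example, the arcs of a cycle on $n$ projects form a bundle set of size $O(n^2)$ that satisfies none of these three earlier conditions. Our recursion is elementary, and uses the idea of caching connected components during branching (Bacchus et al. 2009). Martin et al. (1990) and Capelli et al. (2023) give general methods for converting recursions into extended formulations.

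Varying the target leads to a parametric problem. For shortest paths on $n$ vertices, the worst-case number of breakpoints is $n^{\Theta(\log n)}$ (Gusfield 1980, Carstensen 1983, Mulmuley and Shah 2001). Nikolova et al. (2006) apply this result to paths with normal lengths. Hrubeš and Yehudayoff (2021) relate such counts to monotone computation. Our general upper bound uses the balancing argument of Valiant et al. (1983), and our lower bound uses the shortest path result as an ingredient.

Our results are as follows. First, the union property is exactly the condition under which the option to abandon projects creates no new interactions. This yields an exact linear formulation of the unconstrained portfolios. Second, it yields exact and approximate algorithms when the numbers of constraints and of shared risk factors are fixed, under conditions on their coefficients. Third, when no factors are shared, we bound the number of portfolios needed to serve all targets. For unconstrained selection with pairwise interactions and independent normal returns, we determine the logarithm of the worst-case number, up to an absolute constant factor, for each interaction graph separately.

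Section 2 defines the model. Section 3 derives the exact formulation, and Section 4 gives the algorithms. Section 5 studies sensitivity to the target. Section 6 concludes.

## 2 Satisficing Model with Project Bundles

Let $N=\{1,\ldots,n\}$, where $n\ge2$, be the set of projects. A portfolio is a subset $S\subseteq N$. We write $S-i$ for $S\setminus\{i\}$, and $\log$ for the logarithm to base 2.

**Definition 1** *A family $\mathcal E$ of nonempty subsets of $N$ is a bundle set if it contains every singleton, and contains $e\cup f$ whenever $e,f\in\mathcal E$ intersect.*

Let $m=|\mathcal E|\ge n$ and $w=\max_{e\in\mathcal E}|e|$. The *parts* of $S$ are the maximal bundles contained in $S$, and $\mathcal B(S)$ denotes the set of parts. A set function $h$ is *decomposable* if $h(S)=\sum_{e\in\mathcal B(S)}h(e)$ for all $S$. Its values on bundles can be chosen freely. The monomial $x_f(S)$ equals 1 if $f\subseteq S$, and 0 otherwise.

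**Lemma 1** *(a) The parts of $S$ partition $S$, and each bundle contained in $S$ lies in exactly one part.*

*(b) If $h$ is decomposable and $T\subseteq S$, then $h(T)=\sum_{e\in\mathcal B(S)}h(T\cap e)$.*

*(c) The decomposable functions are the linear combinations of the monomials $x_f$, $f\in\mathcal E$.*

Proof. The parts cover $S$ because singletons are bundles. Two distinct parts cannot intersect, since their union would be a larger bundle. This proves (a). It follows that $\mathcal B(T)$ is the disjoint union of the families $\mathcal B(T\cap e)$, $e\in\mathcal B(S)$, which proves (b). By (a), each $x_f$ with $f\in\mathcal E$ is decomposable. These $m$ monomials are linearly independent, and the decomposable functions form a space of dimension $m$. This proves (c). □

The returns of bundles and portfolios are

$$\tilde r_e=r_e^0+\sum_{k=1}^K r_e^k\tilde z_k,\qquad \tilde\pi(S)=\sum_{e\in\mathcal B(S)}\tilde r_e .$$

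The factors $\tilde z_k$ are independent. Each is either normal with known parameters, or bounded with a distribution chosen separately from its own family. The certainty equivalent and the satisficing measure are

$$C_\alpha(\tilde v)=-\frac1\alpha\ln\sup_{\mathbb P}\mathbb E_{\mathbb P}\exp(-\alpha\tilde v),\qquad \rho_\tau(S)=\sup\{\alpha>0: C_\alpha(\tilde\pi(S))\ge\tau\},$$

where the supremum of the empty set is 0. The function $C_\alpha$ is nonincreasing in $\alpha$ by Jensen's inequality. It is continuous because $\alpha C_\alpha$ is concave.

The model maximizes $\rho_\tau$ over $\mathcal S=\{S:A\mathbf 1_S\le b\}$, which we assume is nonempty. Binary search on $\alpha$ reduces it to the subproblem

$$\max_{S\in\mathcal S}\ C_\alpha(\tilde\pi(S)).\tag{1}$$

We count an arithmetic operation, or an evaluation of $C_\alpha(u\tilde z_k)$, as one step.

**Definition 2** *Factor $k$ is local if $e\cup f\in\mathcal E$ whenever $r_e^k\ne0$ and $r_f^k\neq0$. Otherwise, it is common.*

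A factor that affects only bundles containing a given project is local. In the numerical example of Hall et al. (2009, Section 5), six factors are local and one is common.

By maximality, a local factor affects at most one part of any portfolio. Independence therefore gives

$$C_\alpha(\tilde\pi(S))=\sum_{e\in\mathcal B(S)}c_e(\alpha)+\sum_{k\text{ common}}C_\alpha\big(u_k(S)\tilde z_k\big),\tag{2}$$

where $c_e(\alpha)=r_e^0+\sum_{k\text{ local}}C_\alpha(r_e^k\tilde z_k)$ and $u_k(S)=\sum_{e\in\mathcal B(S)}r_e^k$.

## 3 An Exact Formulation

For a set function $h$, let $h^+(S)=\max_{T\subseteq S}h(T)$. This is the value of $S$ to a manager who may abandon any of its projects.

**Theorem 1** *Let $\mathcal E$ be any family of nonempty subsets of $N$ that contains the singletons. The span of $\{x_f:f\in\mathcal E\}$ is closed under the map $h\mapsto h^+$ if and only if $\mathcal E$ is a bundle set. In that case, every $h$ in the span satisfies*

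$$h^+(e)=\max\Big\{h(e),\ \max_{i\in e}\sum_{f\in\mathcal B(e-i)}h^+(f)\Big\},\qquad e\in\mathcal E.\tag{3}$$

Proof. (⇐) In Lemma 1(b), the sets $T\cap e$ can be chosen independently. Hence $h^+(S)=\sum_{e\in\mathcal B(S)}h^+(e)$, and Lemma 1(c) places $h^+$ in the span. A subset of $e$ either equals $e$ or omits some $i\in e$, which gives (3).

(⇒) Let $e,f\in\mathcal E$ and $i\in e\cap f$, and put $h=x_e+x_f-x_{\{i\}}$. Then $h(T)=1$ if $e\cup f\subseteq T$, and $h(T)\le0$ otherwise. Since $h(\emptyset)=0$, we have $h^+=x_{e\cup f}$. Linear independence of the monomials implies that $e\cup f\in\mathcal E$. □

Hall et al. (2009, Lemma 4) link the variables $x_e$ to the project decisions by $|e|+1$ inequalities for each bundle. The resulting relaxation is not exact. For example, take three projects, all seven bundles, and the objective $\sum_i x_{\{i\}}-\sum_{i<j}x_{\{i,j\}}$. The optimum is 1, whereas selecting half of each project gives $3/2$. The next formulation has the same number of inequalities and is exact.

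**Theorem 2** *For every bundle set, the convex hull of the vectors $(x_f(S))_{f\in\mathcal E}$, $S\subseteq N$, is the projection onto $x$ of the system*

$$\begin{aligned}
&x_f=\sum_{e\supseteq f}y_e,\qquad x_f+\sum_{e\supseteq f}\ \sum_{i\in f}t_{ei}=1, && f\in\mathcal E,\\
&y_e\ge0,\qquad t_{ei}\ge0, && e\in\mathcal E,\ i\in e,
\end{aligned}\tag{4}$$

*where $e$ ranges over bundles.*

Proof. Fix $\gamma\in\mathbb R^{\mathcal E}$, and let $h=\sum_f\gamma_fx_f$ be the corresponding set function. Maximizing $\gamma'x$ over (4) is the linear program

$$\max\Big\{\sum_e h(e)y_e:\ \sum_{e\supseteq f}\Big(y_e+\sum_{i\in f}t_{ei}\Big)=1\ \ \forall f\in\mathcal E,\quad y,t\ge0\Big\}.$$

Let $p_f$ be the dual variables, and write $g(S)=\sum_{f\subseteq S}p_f$. By Lemma 1(c), the dual minimizes $g(N)$ over decomposable functions $g$ that satisfy

$$g(e)\ge h(e),\qquad g(e)\ge g(e-i),\qquad e\in\mathcal E,\ i\in e .$$

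By Theorem 1, $g=h^+$ is feasible. For any feasible $g$, induction on $|e|$ using (3) gives $g(e)\ge h^+(e)$, and hence $g(N)\ge h^+(N)$. By strong duality, the primal optimum is $h^+(N)=\max_S h(S)$. Thus the projection of (4) and the convex hull are polyhedra with the same support function, so they coincide. □

In (4), $y_e$ represents accepting $e$ as a part, and $t_{ei}$ represents breaking up $e$ by rejecting project $i$.

**Remark 1** Given any multilinear polynomial, let $\mathcal E$ be the smallest bundle set that contains its monomials. The parts of $S$ are the connected components formed by the monomials contained in $S$. Hence (3) can be evaluated from the top down, storing computed values, without first listing $\mathcal E$. This maximizes the polynomial over $\{0,1\}^n$ in time polynomial in its size and in $m$. Since $m$ is at most $n$ plus the number of unions of monomials, this class of instances contains the union bounded class of Boros (2026).

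## 4 Algorithm for Budgets and Correlated Returns

We now extend (3) to track resource use and exposure to common factors. Fix an order on $\mathcal E$. A *region* is a bundle, or the union of the first $j\ge0$ parts of $N$ or of a set $e-i$, where $i\in e\in\mathcal E$. The parts of such a union are those same $j$ bundles. There are $O(n^2m)$ regions, and they can be listed in polynomial time.

**Algorithm Bundle**

**Input:** A decomposable function $h$, and an integer vector function $\omega$ with decomposable coordinates.

**Output:** $V(R,a)=\max\{h(T):T\subseteq R,\ \omega(T)=a\}$ and a maximizer, for each region $R$ and attainable vector $a$. Unattainable entries equal $-\infty$.

1. Set $V(\emptyset,0)=0$. Process the other regions in order of size.
2. If $R$ is a bundle, let $V(R,a)$ be the largest of the values $V(R-i,a)$, $i\in R$, together with $h(R)$ if $\omega(R)=a$.
3. Otherwise, let $f$ be the last part of $R$, and set $V(R,a)=\max_{a'}\{V(R\setminus f,a-a')+V(f,a')\}$.

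**Lemma 2** *Algorithm Bundle is correct. If $\omega$ has a fixed number of coordinates, each of absolute value at most $U$ on bundles, then it runs in time polynomial in $m$ and $U$.*

Proof. Step 2 covers every subset of $R$. In Step 3, Lemma 1(b) gives $h(T)=h(T\setminus f)+h(T\cap f)$ for $T\subseteq R$, and likewise for $\omega$. Each coordinate of $a$ takes at most $2nU+1$ values. □

**Theorem 3** *Fix the number of rows of $A$ and the number of common factors. Let the entries of $A$ be integers of absolute value at most $U$.*

*(a) If the coefficients of the common factors, if any, are also integers of absolute value at most $U$, then (1) is solvable in time polynomial in $m$, $K$ and $U$.*

*(b) If those coefficients are instead arbitrary nonnegative numbers, then for $0<\varepsilon\le1$ we can find, in time polynomial in $m$, $K$, $U$ and $1/\varepsilon$, a portfolio $\hat S\in\mathcal S$ with*

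$$C_{\alpha/(1+\varepsilon)}(\tilde\pi(\hat S))\ \ge\ \max_{S\in\mathcal S}C_\alpha(\tilde\pi(S)).$$

Proof. (a) Apply Algorithm Bundle with $h(e)=c_e(\alpha)$, where $\omega(S)$ consists of $A\mathbf 1_S$ and the exposures $u_k(S)$. By (2), the vector $a$ determines both feasibility and the rest of the objective. It remains to compare the entries $V(N,a)$.

(b) Let $S^*$ solve (1), and put $\delta=\varepsilon/2$. For each common factor we guess a number $\bar u_k$ with

$$\bar u_k\le u_k(S^*)\le(1+\delta)\bar u_k .$$

The exposure $u_k(S^*)$ lies between its largest term and $n$ times that term. Hence it suffices to try 0 and the numbers $r_e^k(1+\delta)^j$, where $e\in\mathcal E$ and $0\le j\le\log_{1+\delta}n$.

If $\bar u_k>0$, put $\theta_k=C_{\alpha\bar u_k}(\tilde z_k)$ and add the constraint

$$\sum_{e\in\mathcal B(S)}\Big\lfloor\frac{n r_e^k}{\delta\bar u_k}\Big\rfloor\le\frac{n(1+\delta)}{\delta}.$$

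Its coefficients can be truncated at the first integer above the right-hand side. If $\bar u_k=0$, put $\theta_k=0$ and require that the number of parts with $r_e^k>0$ is zero. For the correct guess, $S^*$ satisfies the added constraints. Every $S$ that satisfies them has $u_k(S)\le(1+2\delta)\bar u_k=(1+\varepsilon)\bar u_k$.

Let $h(e)=c_e(\alpha)+\sum_{k\text{ common}}\theta_kr_e^k$. By Lemma 2, we can find a portfolio $S'$ that maximizes $h$ subject to the original and added constraints. For the correct guess,

$$C_{\alpha/(1+\varepsilon)}(\tilde\pi(S'))\ \ge\ h(S')\ \ge\ h(S^*)\ \ge\ C_\alpha(\tilde\pi(S^*)).$$

The outer inequalities follow from (2), monotonicity, and the identity $C_\alpha(u\tilde z)=uC_{\alpha u}(\tilde z)$ for $u>0$. The first uses $u_k(S')/(1+\varepsilon)\le\bar u_k$, and the last uses $\bar u_k\le u_k(S^*)$. We output the candidate with the largest value of $C_{\alpha/(1+\varepsilon)}$. □

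At each trial value $\alpha$, part (b) either supplies a portfolio with $\rho_\tau\ge\alpha/(1+\varepsilon)$, or proves that no portfolio has $\rho_\tau>\alpha$. Binary search therefore approximates the satisficing measure within $1+\varepsilon$, apart from its own tolerance. Neither the target nor the constraints are relaxed.

**Remark 2** Two of the restrictions cannot be dropped unless *P* = *NP*.

First, the instances in Theorem 1 of Hall et al. (2009) have a cardinality constraint and one common factor with coefficients of both signs. Their optimal value in (1) equals $\tau$ for every $\alpha$ if a partition exists, and is smaller for every $\alpha$ otherwise. Thus (b) does not extend to arbitrary signs.

Second, take an instance of Exact Cover by 3-Sets with $3\tau$ elements (Garey and Johnson 1979). For each triple, create one project for each of its elements. These three projects form a bundle with sure return 1, and singletons return 0. Allow at most one project per element. The optimal measure is infinite if an exact cover exists, and zero otherwise. Thus the number of constraints cannot be unrestricted, even when they define a partition matroid.

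## 5 Sensitivity to the Target

A *menu* is a set of feasible portfolios that contains an optimal portfolio for every target. We now ask how large a menu must be.

**Lemma 3** *A set of feasible portfolios that contains a solution of (1) for every $\alpha>0$ is a menu. A portfolio that uniquely solves (1) for some $\alpha$ belongs to every menu.*

Proof. The best measure within a set of portfolios is $\sup\{\alpha:\max_S C_\alpha(\tilde\pi(S))\ge\tau\}$, where $S$ ranges over that set. This proves the first claim. If $S$ is the unique solution at $\alpha$, take $\tau=C_\alpha(\tilde\pi(S))$. Then $\rho_\tau(S)\ge\alpha$. By continuity and monotonicity, every other feasible portfolio has measure less than $\alpha$. □

Two unconstrained cases without interactions provide benchmarks. If all factors are local, then $n+1$ portfolios suffice, since each $c_{\{i\}}$ is nonincreasing. If instead $\tilde r_{\{i\}}=2^{i-1}(1+\tilde z)$ for one standard normal factor, then the objective in (1) is $u-\alpha u^2/2$, where $u\in\{0,\ldots,2^n-1\}$. In that case all $2^n$ portfolios are needed. To isolate the effect of interactions, **we assume in the rest of this section that all factors are local.**

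### 5.1 General bundle sets

A *curve* is a sum of the functions $c_e(\alpha)$ over a family of disjoint bundles. Suppose that any two curves either coincide or meet at no more than $\kappa\ge1$ points.

For normal factors, curves are affine and $\kappa=1$. Alternatively, let each bundle return have a known distribution on $J+1$ consecutive points of a translate of the integers. For a curve $c$, the function $\exp(-\alpha c(\alpha))$ is then a combination of at most $nJ+1$ exponentials. Descartes' rule of signs gives $\kappa=2nJ+1$. We call the returns *binary* when $J=1$.

An *envelope* is the pointwise maximum of a family of curves. It has at most $p$ *pieces* if $(0,\infty)$ can be divided into $p$ intervals, on each of which one member of the family attains the maximum. Whenever we add envelopes below, their members combine into parts of a single portfolio, so the sum is again an envelope.

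**Lemma 4** *Given $j$ envelopes with at most $p$ pieces each, their sum has at most $jp$ pieces and their maximum has at most $\kappa j^3p$ pieces.*

Proof. The combined breakpoints define at most $jp$ intervals, on which each envelope follows one curve. Within such an interval, the crossings of these $j$ curves create at most $1+\kappa j(j-1)/2\le\kappa j^2$ subintervals. □

**Theorem 4** *Let all factors be local. Let $A$ have a fixed number of rows, with integer entries of absolute value at most $U\ge1$. Then the optimal value of (1) has $(\kappa mU)^{O(\log n)}$ pieces, and there is a menu of that size.*

Proof. Apply Algorithm Bundle with $h(e)=c_e(\alpha)$ and $\omega(S)=A\mathbf 1_S$. Call an attainable pair $\sigma=(R,a)$ a *state*, of size $|\sigma|=|R|$. Each $V(\sigma)$ is a maximum over *options*. An option is either a single curve, or the sum of $V$ over one or two *children* whose regions are disjoint proper subsets of $R$. The total number $M$ of options is $(mU)^{O(1)}$.

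A *descent* from $\sigma$ to $\sigma'$ repeatedly chooses an option and passes to one of its children. Its value is the sum of $V$ over the children that are not followed. When a descent exists, let $W(\sigma,\sigma')$ be the best value, with $W(\sigma,\sigma)=0$. We call $|\sigma|-|\sigma'|$ its *gap*.

Let $p(D)$ be the largest number of pieces of any $V(\sigma)$ with $|\sigma|\le D$, or of any $W$ with gap at most $D$. Then $p(D)=1$ for $D<1$. Put $\Gamma=3\kappa(2M)^3$.

First, let $|\sigma|\le D$. Follow optimal options from $\sigma$, passing to a child of size greater than $D/2$ for as long as one exists. This shows that $V(\sigma)$ is the maximum of expressions

$$W(\sigma,\sigma')+(\text{an option at }\sigma'),$$

in which the gap and the sizes of the option's children are at most $D/2$. Every such expression represents portfolios that are allowed in $V(\sigma)$. There are at most $M$ expressions, each with at most three terms. By Lemma 4, $V(\sigma)$ has at most $\Gamma p(D/2)$ pieces.

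Next, let $W(\sigma,\sigma')$ have gap between 1 and $D$. In an optimal descent, consider the last option chosen at a state $\sigma_1$ with $|\sigma|-|\sigma_1|\le D/2$. Let $\sigma_2$ be the child followed. Either $\sigma_2=\sigma'$ or $|\sigma|-|\sigma_2|>D/2$, so $|\sigma_2|-|\sigma'|\le D/2$. The other child $\sigma_3$, if present, has size at most $D$. Hence $W(\sigma,\sigma')$ is the maximum of at most $2M$ expressions

$$W(\sigma,\sigma_1)+V(\sigma_3)+W(\sigma_2,\sigma')$$

that satisfy these size bounds. By the preceding paragraph and Lemma 4, it has at most $\Gamma^2p(D/2)$ pieces.

Thus $p(n)\le\Gamma^{2(1+\log n)}$. The optimal value of (1) is the maximum of at most $M$ entries $V(N,a)$. Lemmas 3 and 4 complete the proof. □

### 5.2 Pairwise interactions

Suppose now that the bundle set is generated by interacting pairs. These pairs form a graph $G$, and the bundles are its connected vertex sets. Each bundle may still have its own arbitrary return. Let $F(G)$ be the worst-case size of a smallest menu, over all independent normal bundle returns, when there are no constraints.

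We first show that a graph with few bundles consists mostly of paths. The leaf counting argument is of the type studied by Kleitman and West (1991).

**Lemma 5** *Let $G$ be connected, with $w\ge3$ vertices and at most $m$ connected vertex sets. There is a nonempty set $X$ of at most $10\log m$ vertices such that every other vertex has degree two.*

*Call the components of $G-X$ threads, and regard each edge within $X$ as an empty thread. Each nonempty thread is an induced path that is attached to $X$ at both ends. There are at most $11\log m$ nonempty threads. Moreover, if $Y$ is connected and $P_1,\ldots,P_j$ are distinct threads that are disjoint from $Y$ and attached to it, then*

$$\prod_{i=1}^j(|P_i|+1)\le m.\tag{5}$$

Proof. Take a spanning tree with the largest number $\eta$ of leaves. Deleting any set of leaves gives a connected set, so $\eta\le\log m$. Fewer than $2\eta$ vertices have tree degree different from two, and they divide the tree into fewer than $2\eta$ paths. Let $X$ contain all vertices within tree distance two of these vertices. Then $|X|\le10\eta$.

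Suppose that $u\notin X$ has a nontree edge $uv$. The tree path from $u$ to $v$ begins $u,x,y$, where all three vertices have tree degree two. If $v=y$, replacing $ux$ by $uv$ creates a leaf and destroys none. Otherwise, replacing $xy$ by $uv$ creates two leaves and destroys at most one. Both cases contradict maximality. Hence $u$ has degree two in $G$. Since $G$ is connected, the threads have the stated form.

Adding an arbitrary initial segment of each $P_i$ to $Y$ gives distinct connected sets, which proves (5). Finally, choose $|X|-1$ threads that connect $X$, and let $Y$ be their union with $X$. By (5), at most $\log m$ other threads are nonempty. □

For the lower bound we use the following result of Carstensen (1983); see also Mulmuley and Shah (2001). There is a constant $c>0$ such that, for all large $p$, some digraph on $\{0,\ldots,p\}$ has the following properties. Every arc $(j,k)$ has $j<k$, the arc lengths are affine in a parameter $\lambda$, and the length of a shortest path from 0 to $p$ has at least $p^{c\log p}$ linear pieces.

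**Theorem 5** *For every graph $G$ on at least two projects,*

$$\log F(G)=\Theta(\log m+\log^2w),$$

*with absolute constants. The same holds with independent binary bundle returns in place of normal returns.*

Proof. *Upper bound.* The optimal value of (1) is a sum over at most $m$ components of $G$. It therefore suffices to show that a connected graph on $w$ vertices gives $m^{O(1)}w^{O(\log w)}$ pieces. For such a graph, $\kappa\le2w+1$ in both classes of returns. We may assume that $w\ge3$, and apply Lemma 5.

Call a thread *intact* if all its projects are selected. The *pattern* of a portfolio specifies the selected vertices of $X$ and the intact threads. There are at most $m^{21}$ patterns.

Fix a pattern. Form a connected multigraph $Q$ from $X$ and the threads, by contracting each intact thread that is attached at both ends to selected vertices. A node of $Q$ represents either a rejected vertex of $X$ or a connected set of selected projects. The edges of $Q$ are the remaining threads.

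The *setting* of such a thread $P$ specifies its first and last rejected projects. An intact thread has only one setting. Thus $P$ has at most $(|P|+1)^2\le w^2$ settings. Given all the settings, the best portfolio value is

$$\sum_{\nu}\phi_\nu+\sum_P\chi_P,\tag{6}$$

where the sums run over the nodes and edges of $Q$.

Here $\phi_\nu$ is zero for a rejected node. Otherwise, it is the function $c_e$ of the part $e$ containing $\nu$. No remaining thread joins two selected nodes into one part, so $\phi_\nu$ depends only on the settings of the edges at $\nu$.

The term $\chi_P$ is the best total value of the parts lying inside $P$, and depends only on the setting of $P$. It is a fixed curve plus the unconstrained optimum on the subpath strictly between the first and last rejected projects. That subpath has at most $w^2$ bundles. By Theorem 4, $\chi_P$ has $w^{O(\log w)}$ pieces.

Choose a spanning tree $\mathcal T$ of $Q$. Its nodes and edges represent a connected set in $G$. By (5), the edges outside $\mathcal T$ have at most $m^2$ joint settings. Fix these as well. There are at most $m^{23}$ choices so far.

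We maximize (6) over the remaining settings recursively. In the current subtree, choose a node whose deletion leaves components with at most half as many nodes. Enumerate the joint settings of the subtree's edges at this node. For each choice, the objective separates into at most $2w$ terms. Each term is a $\phi_\nu$, a $\chi_P$, or a subproblem on one component. If $q$ choices are enumerated, then Lemma 4 shows that this step multiplies the bound on the number of pieces by at most $2\kappa wq^3$.

Consider a chain of nested subproblems, with chosen nodes $\nu_1,\ldots,\nu_d$ and numbers of choices $q_1,\ldots,q_d$. Then $d\le1+\log w$, and no edge is enumerated twice. Let $\mathcal T_0$ be the smallest subtree that contains these nodes.

The enumerated edges outside $\mathcal T_0$ are attached to the connected set that $\mathcal T_0$ represents. By (5), they contribute a factor of at most $m^2$ to $q_1\cdots q_d$. Every leaf of $\mathcal T_0$ is a chosen node, so the degrees of the chosen nodes within $\mathcal T_0$ sum to at most $2d-2$. Each of the corresponding edges contributes a factor of at most $w^2$. Therefore,

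$$q_1\cdots q_d\le m^2w^{4d}.$$

The whole recursion thus multiplies the number of pieces by at most $(2\kappa w)^d(m^2w^{4d})^3$. We then add the at most $w$ nonzero terms $\chi_P$ for edges outside $\mathcal T$, and maximize over the $m^{23}$ initial choices. By Lemma 4, the result has $m^{O(1)}w^{O(\log w)}$ pieces. Lemma 3 gives the upper bound.

*Lower bound.* It suffices to assign values $\mu_e-\lambda v_e$ to the bundles, with $v_e\ge0$, so that many portfolios are each uniquely optimal at some $\lambda>1$. Normal returns with mean $\mu_e$ and variance $2v_e$ realize these values with $\alpha=\lambda$. For binary returns, take $\tilde r_e=\epsilon\mu_e-\xi_e$, where $\xi_e$ is Bernoulli with mean $\epsilon v_e$. Then

$$\lim_{\epsilon\downarrow0}\frac{c_e(\alpha)}{\epsilon}=\mu_e-v_e\,\frac{\exp(\alpha)-1}{\alpha},$$

and the last fraction takes every value above 1. The finitely many strict comparisons persist for small $\epsilon$. In both cases Lemma 3 applies.

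First, give bundle $e$ the value $\sum_{i\in e}(i+1-\lambda)$. This produces $n+1$ uniquely optimal portfolios.

Second, some project belongs to at least $m/n$ bundles $e_1,e_2,\ldots$. Give $e_j$ the value $2/(j+1)-\lambda/(j+1)^2$, which is the tangent to $1/\lambda$ at $j+1$. Give every other bundle the value $-1$. A portfolio has at most one $e_j$ among its parts, so $e_j$ is uniquely optimal at $\lambda=j+1$. These two constructions give

$$F(G)\ge\max\{n,m/n\}\ge\sqrt m.\tag{7}$$

Third, suppose that $G$ has an induced path with vertices $1,\ldots,2p-1$, where $p$ is large. Take the digraph described before the theorem, and choose one parameter value inside each linear piece. Translate $\lambda$ so that these values exceed 1. Add a large multiple of $(k-j)\lambda$ to the length of each arc $(j,k)$. This makes all slopes nonnegative and affects all paths from 0 to $p$ equally. After a small generic perturbation of the intercepts, the chosen values have unique and distinct shortest paths.

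Represent arc $(j,k)$ by the bundle $\{2j+1,\ldots,2k-1\}$. Its value is $\Lambda(k-j)$ minus the arc length, where $\Lambda$ is large. Every other bundle has value $-1$. For disjoint arc bundles, the numbers $k-j$ sum to at most $p$, with equality exactly when the arcs form a path from 0 to $p$. Conversely, the bundles of such a path are the parts of their union, because the path in $G$ is induced. Hence, at each chosen value, the unique optimal portfolio represents the shortest path. This gives $F(G)\ge p^{c\log p}$.

Let $\ell$ be the largest number of vertices in an induced path of $G$. Together with (7), the third construction gives $\log F(G)=\Omega(\log m+\log^2\ell)$. Lemma 5, applied to a largest component, gives $w\le21\ell\log m$. This inequality is immediate if $w\le2$. Thus $\log^2w=O(\log^2\ell+\log m)$, which completes the proof. □

Consequently, $F(G)$ is polynomial in $m$ over a class of graphs if and only if $w=2^{O(\sqrt{\log m})}$ in that class. Every connected interaction graph admits returns that require $n^{\Omega(\log n)}$ portfolios. A path has $m=n(n+1)/2$, so the order of the exponent in Theorem 4 cannot be improved.

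## 6 Concluding Remarks

This paper studies the interactions in the satisficing model of project selection. Their union property is exactly what preserves the interaction structure when projects can be abandoned. It gives an exact formulation of the unconstrained portfolios, and efficient algorithms under the conditions of Theorem 3.

The results have three implications for managers. First, when constraints are few and have small integer coefficients, and risks are local, a list of bundles that can be written down can also be optimized over in polynomial time. Second, a fixed number of common risks with nonnegative coefficients requires only an arbitrarily small loss in the satisficing measure. Third, an easy problem for each target does not imply a short list of portfolios for all targets. In unconstrained selection with normal returns, the worst-case list has $n+1$ entries for independent projects, $n^{\Theta(\log n)}$ entries when projects interact along a line, and $2^n$ entries with one common factor.

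Several questions remain. First, we do not have an analogue of Theorem 5 for each bundle set generated by groups of three or more projects. Second, a matching bound for each graph under a binding budget is open. Finally, we have not tested formulation (4) computationally. It can replace the existing linearization within the cutting plane procedure of Hall et al. (2009), and its effect there would be useful to measure.
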